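# Feature Selection via Mutual Information: How Many Features Can a Filter Discard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beraha, Metelli, Papini, Tirinzoni and Restelli bound the error caused by discarding features in terms of conditional mutual information (CMI), and stop backward elimination when an information budget is spent. We ask how many features a CMI-based method can discard within such a budget. Suppose that the $d$ features are independent, the label is binary, and some $n$ features can be discarded for a fraction $1/L$ of the budget. Backward elimination then discards at least $\min\{n,\lfloor L\rfloor\}$ features. We prove that this weak guarantee is essentially optimal when $nL\le d^{1-\varepsilon}$: no algorithm making $2^{d^{c}}$ adaptive queries to the exact CMI can guarantee $Ld^{\varepsilon}$ features, where $c=c(\varepsilon)>0$. The bound holds for budgets as large as $(2L)^{-O(1)}$, independently of $d$, and it also applies to the true classification error. The threshold is sharp. When $nL\gg d$, a randomized variant of backward elimination discards almost $n$ features, while the greedy rule may still stop at $L$.

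## I. Introduction

Filter methods choose features from scores that do not depend on a learning model. Many widely used scores are built from mutual information and can be read as approximations of the *conditional mutual information* (CMI) between the label and the discarded features, given the retained ones [2]. Beraha et al. [1] gave this quantity an operational meaning: discarding a set with CMI $\nu$ raises the Bayes error by at most $\sqrt{2\nu}$. They derived a stopping condition, under which backward elimination continues until the accumulated CMI reaches a budget fixed by the user.

This guarantee concerns the error only, and a method that discards nothing would meet it too. It leaves open whether a better search, using the same scores and the same budget, could discard many more features.

Lower bounds for abstract submodular functions [3] suggest that such a search is hard, but they do not settle the matter. A binary label carries at most one bit, and its CMI is a very special set function. The direct encoding of the known hard functions needs either superpolynomially many classes or superpolynomially small scores.

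In this paper, we prove a nearly tight lower bound for binary classification, with budgets that need not shrink as the number $d$ of features grows. For example, there is a constant budget for which the following happens. Some $\Omega(d/\log^8 d)$ features can be discarded for one percent of the budget, yet a filter evaluating polynomially many exact scores can discard only $O(\log^9 d)$ features without overspending. The features are independent, so redundancy plays no role.

Section II defines the model. Section III proves the lower bound. Its main step shows that the CMI of a binary label can contain terms with *negative* weights, which allows a cheap set of features to imitate an expensive one (Sections III-B and III-C). Section IV gives the matching algorithms and identifies the regime in which the greedy rule can be improved. Section V discusses earlier work.

## II. Preliminaries

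### A. Notation

Let $X_1,\dots,X_d$ be finite-valued features and let $Y\in\{0,1\}$ be the label. For $A\subseteq[d]=\{1,\dots,d\}$, we write $\bar A$ for its complement and $X_A$ for the features indexed by $A$. Logarithms are natural unless a base is shown, and $h$ is the binary entropy function. As in [1], the cost of discarding $A$ is
$$\nu(A)=I(Y;X_A\mid X_{\bar A})=H(Y\mid X_{\bar A})-H(Y\mid X).$$
We write $\mathcal E(A)$ for the Bayes error given $X_{\bar A}$ minus the Bayes error given $X$.

Once $A$ has been discarded, the *score* of a remaining feature $i$ is $I_A(i)=\nu(A\cup\{i\})-\nu(A)$. *Backward elimination* with budget $\Delta$ repeatedly discards a feature of smallest score. It stops before the first deletion that would make $\nu$ exceed $\Delta$. Up to the treatment of equality, this is the backward algorithm of [1], where $\Delta=\delta^2/2$ for an error tolerance $\delta$.

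### B. CMI Filters and Independent Features

A *CMI filter* is an adaptive, possibly randomized algorithm that queries sets $A$, receives the exact real numbers $\nu(A)$, and outputs a set to discard. Its computation is unrestricted, and it may know all the numerical parameters below.

Throughout, the features are mutually independent. This only strengthens the lower bound. It also means that every information score between disjoint groups of variables is available from at most four queries. Indeed, $I(X_A;X_B\mid X_S)=0$, and
$$I(Y;X_A\mid X_S)=\nu(\bar S)-\nu(\bar S\setminus A),$$
$$I(X_A;X_B\mid Y,X_S)=I(Y;X_A\mid X_{B\cup S})-I(Y;X_A\mid X_S).$$
The model therefore contains both algorithms of [1], the usual relevancy and redundancy criteria [2], and any floating or beam search built on them.

**Lemma 1.** *Fix $J\subseteq[d]$ and any sequence of deletions. The scores of the deleted members of $J$, each taken at the time of its deletion, sum to at most $\nu(J)$.*

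*Proof.* By independence, $I_A(i)=I(X_i;Y,X_{\bar A\setminus\{i\}})$, which is nonincreasing in $A$. Hence $I_A(i)\le I_{A\cap J}(i)$. Over the deleted members of $J$, the right-hand sides telescope to the cost of a subset of $J$. ∎

## III. Limits of Feature Selection via Mutual Information

In this section, we prove our main result.

**Theorem 1.** *For every $\eta\in(0,1]$ there is a constant $C$ with the following property. Let $d,n,\ell$ be positive integers, and let $L\ge1$ and $\Delta>0$ satisfy*
$$\ell\ge\log_2 d,\qquad C\,L^{1+\eta}\ell^{8}\,n\le d,\qquad \Delta\le(2L)^{-C}.$$
*For every CMI filter making fewer than $2^\ell$ queries, there is a problem with $d$ independent features and a balanced binary label such that:*

1. *some set $J$ of $n$ features has $\mathcal E(J)\le\nu(J)\le\Delta/L$;*
2. *with probability at least $1-2^{-\ell}$, the output $A$ of the filter either has $|A|\le C L^{1+\eta}\ell^{9}$, or has both $\nu(A)>\Delta$ and $\mathcal E(A)>\Delta$.*

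As in [3], we plant a random set $J$ and make $\nu$ resemble a function of $|A|$ alone. The work lies in doing this with a binary label and a large budget.

### A. Building Labels from Linear Tests

A *test* of type $(p,\rho,\theta)$, with $p$ prime, assigns a subspace $V_i\subseteq\mathbb F_p^\rho$ to each $i\in[d-1]$. Draw $U_i$ uniformly from $V_i$ and $U$ uniformly from $\mathbb F_p^\rho$, all independently. If $U+\sum_iU_i=0$, the outcome of the test is $1$ with probability $\theta$. In all other cases it is $0$.

Suppose that the $U_i$ with $i\in A$ are hidden, and let $j=\dim\sum_{i\in A}V_i$. Given the visible vectors, the total is uniform on a coset of this subspace. The coset contains $0$ with probability $p^{j-\rho}$. The conditional entropy of the outcome is therefore
$$H_j=p^{\,j-\rho}\,h(\theta p^{-j}).\tag{1}$$
We call $H_j-H_0$ the *cost* of $A$ in the test. For an integer $r$ and a prime $q\ge7$, we use three kinds of test:

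- *parity tests*, of type $(2,1,1)$;
- *pair tests*, of type $(2,2,1)$;
- *code tests*, of type $(q,\rho,1/q)$ with $1\le\rho\le r$.

**Lemma 2.** *Give these tests nonnegative weights with sum at most $1/2$. There is a problem with $d$ independent features and a balanced binary label such that:*

1. *For $A\subseteq[d-1]$, $\nu(A)$ is the weighted sum of the costs of $A$. Moreover, $\mathcal E(A)\le\nu(A)$, and $\mathcal E(A)$ is at least half the contribution of the parity tests to $\nu(A)$.*
2. *If $d\in A$, then $\nu(A)$ equals $\log2$ minus the weighted sum of the values $H_0$, and $\nu(A),\mathcal E(A)\ge1/4$.*

*Proof.* Let $X_1,\dots,X_{d-1}$ be uniform on $\mathbb F_2^2\times\mathbb F_q^r$. The feature $X_d$ contains a test drawn according to the weights, its vector $U$, and an independent fair bit $Z$. With the remaining probability no test is drawn and the outcome is $0$. In the chosen test, $U_i$ is the image of the appropriate component of $X_i$ under a fixed linear surjection onto $V_i$. The label is the outcome plus $Z$ modulo $2$.

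When $X_d$ is retained, conditional entropies and Bayes errors are weighted sums over tests. In a code test the posterior probability of outcome $1$ never exceeds $1/q$, so hiding features adds no error. In the other tests $H_0=0$, and the added error is at most the cost because $\min\{x,1-x\}\le h(x)$. A parity test with nonzero cost has cost $\log 2$ and error $1/2$. This proves the first claim.

When $X_d$ is discarded, $Y$ is a fair bit independent of the retained features. With all features, the conditional entropy is at most $(\log 2)/2$ and the Bayes error is at most $1/4$. The second claim follows. ∎

We will choose the subspaces at random. For a given type, let
$$\varphi(z)=\mathbb E[H_j-H_0],$$
where $j$ is the rank of a $\mathrm{Poisson}(z)$ number of independent uniform vectors of $\mathbb F_p^\rho$. We say that $\psi:[0,\infty)\to\mathbb R$ is *realizable with mass $M$* if it is an integral of functions $z\mapsto\varphi(tz)$ against a nonnegative measure of total mass $M$ on types and rates $t>0$. Such a function is nondecreasing and vanishes at $0$.

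Our goal is a realizable function that stays bounded by a constant but is almost equal to $N(1-e^{-z/N})$ near $0$, for large $N$. A parity test has
$$\varphi(2z)=(\log2)(1-e^{-z}).\tag{2}$$
Parity tests alone cannot achieve the goal. For a nonnegative mixture of the functions $1-e^{-tz}$, the Cauchy–Schwarz inequality gives $\psi(\infty)\ge\psi'(0)^2/|\psi''(0)|$. Matching just two derivatives would thus force $\psi(\infty)\ge N$.

### B. Realizing Negative Weights

Pair tests supply terms $1-e^{-tz}$ with negative weights. Define
$$\alpha=\tfrac94\log\tfrac43,\qquad\beta=\tfrac12\log\tfrac{32}{27},\qquad \psi_0(z)=64\alpha\int_2^3(1-e^{-tz})\,t^{-7}\,dt .$$

**Lemma 3.** *If $\sigma$ is measurable and $|\sigma(t)|\le t^{-7}$, then*
$$\psi_0(z)+\int_3^\infty(1-e^{-tz})\,\sigma(t)\,dt$$
*is realizable with mass at most $1$.*

*Proof.* For a pair test, (1) gives $H_0=0$, $H_1=\frac12\log2$ and $H_2-H_1=\frac34\log\frac43$. Among $\mathrm{Poisson}(4z)$ uniform vectors of $\mathbb F_2^2$, each of the three nonzero vectors is absent independently with probability $v=e^{-z}$. Hence
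$$\varphi(4z)=H_1(1-v^3)+(H_2-H_1)(1-3v^2+2v^3)=\alpha(1-e^{-2z})-\beta(1-e^{-3z}).$$
Changing variables in each term, we obtain
$$\int_1^\infty\varphi(4tz)\,t^{-7}dt=\psi_0(z)-\gamma\int_3^\infty(1-e^{-tz})\,t^{-7}dt,$$
where $\gamma=729\beta-64\alpha\in(20,21)$. By (2), it remains to add parity tests of rate $2t$, for $t\ge3$, with the nonnegative density $(\gamma t^{-7}+\sigma(t))/\log2$. The total mass is at most $\frac16+\frac{22}{6\cdot729\log2}<1$. ∎

Thus the fixed function $\psi_0$ pays for an arbitrary small signed perturbation. Code tests will handle the first few derivatives at $0$.

**Lemma 4.** *Let $u=z/(1+z)$. For $1\le\rho\le r$, there is a function $g_\rho(z)=\sum_{j\ge1}b_{\rho j}u^j$, realizable with mass at most $q^{r+1}$, such that*
$$b_{\rho j}=1+O(1/q)\quad(j\le\rho),\qquad b_{\rho j}=O(q^{\rho-j})\quad(j>\rho).$$
*The implied constants depend only on $r$.*

*Proof.* Since $h(x)=x\log(1/x)+x+O(x^2)$, equation (1) for a code test gives
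$$\frac{q^{\rho+1}}{\log q}(H_j-H_0)=j+O(1/q)\qquad(0\le j\le\rho).$$
Let $s_k$ be the expectation of the left side when $j$ is the rank of $k$ uniform vectors. This rank is below $\min\{k,\rho\}$ with probability at most $2q^{-|k-\rho|-1}$. For $k\le\rho$ this follows by exposing the vectors one at a time, and for $k>\rho$ by transposing the matrix. Consequently $s_0=0$, $s_k=\min\{k,\rho\}+O(1/q)$, and $s_k=s_\infty+O(q^{\rho-k-1})$ for $k\ge\rho$.

Mix the rates with density $e^{-t}q^{\rho+1}/\log q$. When $t$ is exponentially distributed, a $\mathrm{Poisson}(tz)$ variable is at least $k$ with probability $u^k$. The mixture is therefore $\sum_{k\ge1}(s_k-s_{k-1})u^k$, which has the stated coefficients. ∎

### C. Imitating an Expensive Set

**Theorem 2.** *For every integer $r\ge6$ there are constants $C_0,N_0\ge1$ and $c_0\in(0,1]$ such that the following holds. For every $N\ge N_0$ and a suitable prime $q=O(N)$, there is a function $\psi$, realizable with mass at most $C_0N^{r+1}$, such that $\psi(\infty)\le C_0$ and, for every integer $m\ge1$,*
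$$\bigl|\psi(z)-N(1-e^{-z/N})\bigr|\le e^{-m}\qquad\text{whenever } 0\le z\le c_0\,N^{-1/(r-5)}m^{-3}.$$

*Proof.* All constants in this proof depend only on $r$.

*Step 1: matching $r$ derivatives.* For a small constant $\varepsilon\in(0,1)$, let
$$f_0(z)=N(1-e^{-z/N})-\frac{\varepsilon}{N}\psi_0(z),$$
and let $a_j$ be its Taylor coefficients in the variable $u$. Since $z=\sum_{j\ge1}u^j$ and $z^2=\sum_{j\ge1}(j-1)u^j$,
$$a_j=1-\frac{j-1}{2N}+O\!\left(\frac\varepsilon N+\frac1{N^2}\right)\qquad(1\le j\le r).$$
Fix $\varepsilon$ small and $N_0$ large enough that $a_j-a_{j+1}\ge1/(4N)$ for $j<r$ and $1/2\le a_r\le a_1\le2$.

Consider the linear system $\sum_{\rho=1}^r w_\rho b_{\rho j}=a_j$, for $1\le j\le r$. If $b_{\rho j}$ is replaced by $\mathbf 1\{j\le\rho\}$, its solution is $w_\rho=a_\rho-a_{\rho+1}$ for $\rho<r$, and $w_r=a_r$. By Lemma 4, for large $q$ the true system has a solution within $O(1/q)$ of this one. Choose a prime $q\in[C_1N,2C_1N]$ with $C_1$ large. Then $0\le w_\rho\le3$. The residual
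$$f=f_0-\sum_\rho w_\rho g_\rho$$
vanishes to order $r+1$ at $0$, and $|f|=O(1)$ on $[0,1]$.

We claim that $f(z)=\int e^{-sz}d\mu(s)$ for a signed measure $\mu$ on $[0,\infty)$ with
$$\int s^i\,d\mu=0\quad(0\le i\le r),\qquad\int s^{r+1}(1+s)^7\,d|\mu|=O(1).\tag{3}$$
The norm $\int e^{s/2}d|\cdot|$ is submultiplicative under convolution. The function $u$ is the Laplace transform of $\delta_0-e^{-s}ds$, which has norm $3$. So $g_\rho$ is the transform of a measure of norm at most $\sum_j|b_{\rho j}|3^j=O(1)$. The measure representing $\psi_0$ also has bounded norm. The remaining part of $\mu$ is $N\delta_0-N\delta_{1/N}$, which contributes $O(N^{-r})$ to the last integral in (3). Finally, the moments up to order $r$ vanish because the corresponding derivatives of $f$ vanish at $0$.

*Step 2: a kernel with vanishing moments.* We use the following function from Stein's extension operator [4, Ch. VI, §3.2]:
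$$K_0(t)=\frac{e}{\pi t}\,\mathrm{Im}\exp\!\bigl(-e^{-\mathrm i\pi/4}(t-1)^{1/4}\bigr),\qquad t\ge1 .$$
It satisfies $\int_1^\infty K_0=1$ and $\int_1^\infty t^kK_0=0$ for every integer $k\ge1$. These identities are Cauchy's formula at $0$ for $\zeta^k\exp(-(1-\zeta)^{1/4})$ on $\mathbb C\setminus[1,\infty)$.

Let $\phi$ be a smooth probability density supported in $[3,4]$, and put
$$K(t)=\int_1^\infty K_0(v)\,\phi(t/v)\,\frac{dv}{v}.$$
Then $K$ is smooth on $\mathbb R$, is supported in $[3,\infty)$, and has the same moments as $K_0$. Its derivatives of orders $0,\dots,r+1$ are $O(\exp(-ct^{1/4}))$ for some $c>0$.

Let $\chi$ be the Laplace transform of $K$. Expanding $e^{-tx}$ to degree $m-1$ gives, for $x\ge0$ and $m\ge1$,
$$|\chi(x)-1|\le\frac{x^m}{m!}\int t^m|K(t)|\,dt\le(C_2m^3x)^m,\tag{4}$$
since the integral is at most $O(1)^m\,\Gamma(4m+4)$.

*Step 3: correcting the residual.* For $R\ge1$, let $K_R(t)=K(t/R)/R$ and
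$$\sigma(t)=\int K_R(t-s)\,d\mu(s).$$
This function is supported in $[3,\infty)$ and has Laplace transform $f(z)\chi(Rz)$. In particular, $\int\sigma=f(0)=0$.

Expand $K_R(t-s)$ in $s$ to degree $r$. By (3), the polynomial part integrates to zero. For $t\ge0$ and $t-s\le t'\le t$,
$$|K_R^{(r+1)}(t')|=O\bigl(R^{-r-2}(1+|t'|/R)^{-7}\bigr)=O\bigl(R^{-r-2}(1+s)^7(1+t/R)^{-7}\bigr).$$
Taylor's remainder formula and (3) now give $|\sigma(t)|=O(R^{5-r}t^{-7})$. Take $R=C_3N^{1/(r-5)}$, with $C_3$ so large that $|\sigma(t)|\le(\varepsilon/N)t^{-7}$.

By Lemmas 3 and 4, the function
$$\psi(z)=\sum_\rho w_\rho g_\rho(z)+\frac\varepsilon N\psi_0(z)-\int(1-e^{-tz})\,\sigma(t)\,dt$$
is realizable with mass $O(N^{r+1})$, and $\psi(\infty)=O(1)$. Since $\int\sigma=0$,
$$\psi(z)-N(1-e^{-z/N})=f(z)\bigl(\chi(Rz)-1\bigr).$$
The conclusion follows from (4) when $c_0$ is small enough. ∎

Theorem 2 produces a set whose total cost is bounded, although its small subsets behave like those of a set of total cost $N$. The mass does not depend on the accuracy $m$. This is why the budget in Theorem 1 does not depend on the number of queries.

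### D. Hiding Small Differences from Exact Scores

A filter that receives exact real numbers could exploit an arbitrarily small discrepancy. We prevent this by adding parity tests with slightly random weights.

Let $\mathcal T$ be the family of nonempty subsets of $[d-1]$ of size at most $\ell$, where $\ell<d$. For $A\subseteq[d-1]$, define $v_A\in\{0,1\}^{\mathcal T}$ by $v_A(T)=\mathbf 1\{T\cap A\ne\emptyset\}$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^{\mathcal T}$, drawn once.

**Lemma 5.** *Let $F$ and $G$ be real functions on the subsets of $[d-1]$, with $G(\emptyset)=0$, and let $\tau>0$. Run an algorithm making fewer than $2^\ell$ queries on each of the oracles*
$$F(A)+\tau\langle\xi,v_A\rangle\qquad\text{and}\qquad F(A)+G(A)+\tau\langle\xi,v_A\rangle .$$
*The laws of the two runs are within total variation distance $2^{(\ell+1)^2+\ell}\,\|G\|_\infty/\tau$.*

*Proof.* We first show that, for distinct nonempty sets $A_1,\dots,A_Q$ with $Q<2^\ell$ and real numbers $a_i$,
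$$\Bigl\|\sum_i a_iv_{A_i}\Bigr\|_2\ge2^{-(\ell+1)^2}\max_i|a_i|.\tag{5}$$
We use a halving argument in the style of [5]. View the sets as points of the Boolean cube. Give $A_i$ weight $a_i$, and give $\emptyset$ weight $-\sum_ia_i$. There are at most $2^\ell$ weighted points, and their total weight is zero.

Start from the whole cube, and let $M$ be the largest absolute weight in the current subcube. If only one point there has absolute weight at least $M2^{-\ell-1}$, stop. The subcube then has total weight at least $M/2$ in absolute value. Otherwise, split along a coordinate that separates two such points, and move to a half containing at most half of the weighted points.

At most $\ell$ splits occur. We therefore obtain a subcube that fixes at most $\ell$ coordinates and has absolute weight at least $2^{-1-\ell(\ell+1)}\max_i|a_i|$. Its indicator is a signed sum of at most $2^\ell$ functions $A\mapsto\mathbf 1\{T\cap A=\emptyset\}$ with $|T|\le\ell$. The weighted sum of such a function is $0$ if $T=\emptyset$, and $-\sum_ia_iv_{A_i}(T)$ otherwise. This proves (5).

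Now fix the internal randomness of the algorithm. We may assume that it makes exactly $Q=2^\ell-1$ distinct nonempty queries. For any such list of queries, (5) shows that the matrix $\Sigma=(\tau^2\langle v_{A_i},v_{A_j}\rangle)_{ij}$ has smallest eigenvalue at least $\tau^2\,2^{-2(\ell+1)^2}/Q$.

Given the earlier answers, the next answer is Gaussian under both oracles, with the same variance. Consider the squared difference of the two conditional means, divided by this variance. By the Cholesky factorization of $\Sigma$, these terms sum along any run to $g^\top\Sigma^{-1}g$, where $g=(G(A_i))_i$. The chain rule thus bounds the Kullback–Leibler divergence between the runs by
$$\tfrac12\,Q^2\,2^{2(\ell+1)^2}\,\|G\|_\infty^2/\tau^2 .$$
Pinsker's inequality completes the proof. ∎

### E. Bounding the Number of Discarded Features

*Proof of Theorem 1.* Apply Theorem 2 with $r=5+\lceil1/\eta\rceil$ and
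$$N=\max\{N_0,\,6(C_0+1)\}\cdot L .$$
Set
$$m=4\ell^2,\qquad\lambda=\frac{c_0}{3\ell N^\eta m^3},\qquad S=\frac{4Nm}{\lambda}=O(L^{1+\eta}\ell^9).$$
If $C$ is large enough, the hypotheses imply
$$3\le\ell<d,\qquad N\le d\le2^\ell,\qquad 6\ell\le S\le CL^{1+\eta}\ell^9,\qquad \frac{Sn}{d-1}\le\frac\ell2.\tag{6}$$

*The problem.* Let $J$ be a uniformly random $n$-subset of $[d-1]$. Given $J$, a *random test of rate $t$* chooses its subspaces independently as follows.

- For $i\in J$, the subspace $V_i$ is spanned by $\mathrm{Poisson}(t\lambda)$ uniform vectors.
- For $i\notin J$, it is the whole space with probability $1-e^{-\lambda/N}$, and $\{0\}$ otherwise.

Write $z=\lambda|A\cap J|$ and $y=\lambda|A\setminus J|$. The expected cost of $A\subseteq[d-1]$ in such a test is
$$(1-e^{-y/N})(H_\rho-H_0)+e^{-y/N}\varphi(tz).\tag{7}$$

We combine three groups of tests:

- the mixture of random tests that realizes $\psi$;
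- random parity tests of rate $0$, with total weight $(N-\psi(\infty))/\log2$;
- for each $T\in\mathcal T$, the parity test with $V_i=\mathbb F_2$ exactly for $i\in T$, with weight $(\omega+\tau\xi_T)/\log2$, where $\omega=2^{-\ell^2-1}$ and $\tau=2^{-2\ell^2}$.

There are finitely many tests of each type, so averaging over rates and subspaces gives a finite list of weights. Multiply all of them by
$$\kappa=\frac{\Delta}{(C_0+1)L}.$$

Call $\xi$ *valid* if $|\tau\xi_T|\le\omega$ for every $T$. Since $|\mathcal T|\le d^\ell\le2^{\ell^2}$, Chebyshev's inequality shows that $\xi$ is valid with probability at least $1-2^{-2\ell}$. For valid $\xi$ the weights are nonnegative. Their sum is $O(\kappa N^{r+1})$, which is at most $1/2$ because $\Delta\le(2L)^{-C}$. Lemma 2 then provides a classification problem.

By (7), for $A\subseteq[d-1]$,
$$\frac{\nu(A)}\kappa=N(1-e^{-y/N})+e^{-y/N}\psi(z)+\sum_{T\in\mathcal T}(\omega+\tau\xi_T)\,v_A(T).\tag{8}$$
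The last sum is at most $1$. Hence $\mathcal E(J)\le\nu(J)\le\kappa(C_0+1)=\Delta/L$, which is the first claim.

The right side of (8) equals $F(A)+G_J(A)+\tau\langle\xi,v_A\rangle$, where
$$F(A)=N(1-e^{-\lambda|A|/N})+\omega\sum_Tv_A(T),$$
$$G_J(A)=e^{-y/N}\bigl[\psi(z)-N(1-e^{-z/N})\bigr].$$
The function $F$ does not depend on $J$. All queries containing $d$ receive the same answer. That answer depends on neither $J$ nor $\xi$, because $H_0$ depends only on the type and vanishes for parity tests. We may therefore ignore these queries.

*Typical sets.* Call $A\subseteq[d-1]$ *typical* if either

- $|A|\le S$ and $|A\cap J|\le3\ell$, or
- $|A|>S$ and $|A\cap J|\le|A|/2$.

Every typical set has $|G_J(A)|\le e^{-m}$. In the first case $z\le c_0N^{-\eta}m^{-3}$, and Theorem 2 applies. In the second case $y\ge2Nm$, so $|G_J(A)|\le Ne^{-2m}\le e^{-m}$.

For a fixed set $A$ and an integer $j\ge1$,
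$$\Pr\bigl[|A\cap J|\ge j\bigr]\le\binom{|A|}{j}\Bigl(\frac n{d-1}\Bigr)^j\le\Bigl(\frac{e|A|n}{j(d-1)}\Bigr)^j .$$
Take $j=3\ell$ if $|A|\le S$, and $j=\lceil|A|/2\rceil$ otherwise. By (6), in both cases $j\ge3\ell$ and the base is at most $1/2$. A fixed set is thus atypical with probability at most $2^{-3\ell}$.

*The filter meets only typical sets.* Let $\mathcal B$ be the event that a query or the output is an atypical subset of $[d-1]$. If necessary, extend the filter arbitrarily to all real answers, keeping its query limit. Run it on $\kappa$ times each of the oracles
$$O_0(A)=F(A)+\tau\langle\xi,v_A\rangle,\qquad O_1=O_0+G_J\mathbf 1_{\text{typical}},\qquad O_2=O_0+G_J.$$

Under $O_0$ the run is independent of $J$, so $\Pr[\mathcal B]\le2^\ell\,2^{-3\ell}=2^{-2\ell}$. For each $J$, Lemma 5 bounds the distance between the runs on $O_0$ and $O_1$ by
$$2^{(\ell+1)^2+\ell+2\ell^2}e^{-4\ell^2}\le2^{-2\ell}.$$
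The runs on $O_1$ and $O_2$ coincide until the first atypical set appears. Hence $\Pr[\mathcal B]\le2\cdot2^{-2\ell}$ under $O_2$.

For valid $\xi$, the oracle $\kappa O_2$ is the exact CMI of our problem. Conditioning on validity and averaging, we find a fixed $J$ and a fixed valid $\xi$ for which $\Pr[\mathcal B]\le2^{-\ell}$.

*Large outputs are expensive.* Suppose that $\mathcal B$ does not occur and that the output has $|A|>S$. If $d\in A$, Lemma 2 gives $\nu(A),\mathcal E(A)\ge1/4>\Delta$. Otherwise $A$ is typical, so $y\ge N$. Counting only the parity tests of rate $0$, we obtain
$$\nu(A)\ge\mathcal E(A)\ge\tfrac12\kappa(N-C_0)(1-e^{-1})>\Delta,$$
since $N-C_0\ge5(C_0+1)L$. This is the second claim. ∎

Theorem 1 covers $\mathcal E$ as well as $\nu$. A sharper inequality between CMI and error, or a more permissive stopping condition, therefore cannot remove the obstacle. The large sets that a filter can find really do increase the Bayes error.

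## IV. Algorithms

In this section, we show that Theorem 1 is nearly tight, both in the number of discarded features and in the range of parameters. Throughout, $J$ is an unknown set of $n$ features with $\nu(J)\le\Delta/L$.

**Theorem 3.** *Backward elimination discards at least $\min\{n,\lfloor L\rfloor\}$ features.*

*Proof.* In each of the first $n$ steps, some member of $J$ is still available. By Lemma 1 its score is at most $\Delta/L$, so the greedy step costs no more than that. ∎

For polynomially many queries, Theorem 1 matches this guarantee up to a factor $O(L^\eta\log^9d)$. The greedy rule can remain equally weak outside the range of Theorem 1.

**Example 1.** Let $L\le d-3$ be a positive integer and let $\Delta\le1/10$. In Lemma 2, give each of $L+1$ features its own parity test, of weighted cost $\Delta/(L+\frac12)$. Let the other $d-L-2$ features of $[d-1]$ share one parity test, of weighted cost $\Delta/L$. The second group can be discarded in full for $\Delta/L$. Backward elimination prefers the first group, discards $L$ of its members, and stops.

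This failure can be repaired by changing the choice of feature while keeping the stopping condition of [1].

**Algorithm 1 (Harmonic Elimination).** Given a budget $\Delta$:

- Start with $A=\emptyset$.
- If a remaining feature has score $0$, choose it. Otherwise choose $i\notin A$ with probability proportional to $1/I_A(i)$.
- If $\nu(A\cup\{i\})>\Delta$, output $A$. Otherwise add $i$ to $A$ and repeat, stopping if no feature remains.

**Theorem 4.** *Algorithm 1 makes $O(d^2)$ queries and never exceeds the budget. With probability at least $1/2$, it discards at least $n-2d/L$ features.*

*Proof.* Let $k=n-\lfloor2d/L\rfloor$, which we may assume is positive. Run the process for $k$ steps without the stopping condition.

Consider a step at which all scores are positive, and let $W=\sum_{i\notin A}1/I_A(i)$. Every remaining feature contributes exactly $1/W$ to the expected cost of the step. At least $n-k+1$ remaining features belong to $J$, and at most $d-n$ do not. The expected cost paid outside $J$ is thus at most $(d-n)/(n-k+1)$ times the expected cost paid inside $J$. Steps with a zero score cost nothing.

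Summing over steps and using Lemma 1, the set $A_k$ reached after $k$ steps satisfies
$$\mathbb E\,\nu(A_k)\le\Bigl(1+\frac{d-n}{n-k+1}\Bigr)\nu(J)\le\frac{d}{n-k+1}\cdot\frac\Delta L\le\frac\Delta2 .$$
By Markov's inequality, $\nu(A_k)\le\Delta$ with probability at least $1/2$. ∎

Independent repetitions reduce the failure probability geometrically. Combining the results gives a threshold at $nL\approx d$.

**Corollary 1.** *Fix $0\le b<a<1$, and let $n=\lceil d^a\rceil$ and $L=\lceil d^b\rceil$, with $d$ large.*

1. *If $a+b<1$, backward elimination discards at least $d^b$ features. For every $\varepsilon>0$ there is $c>0$ such that, for any $\Delta\le(2L)^{-1/c}$, no filter making $2^{d^c}$ queries can guarantee $d^{b+\varepsilon}$ discarded features within the budget with probability $1/2$.*
2. *If $a+b>1$, Algorithm 1 discards $(1-o(1))n$ features with probability at least $1/2$, while backward elimination may discard only $L$.*

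*Proof.* For the first part, use Theorem 3, and use Theorem 1 with $\ell=\lceil d^c\rceil+1$ and with $\eta$ and then $c$ sufficiently small. The second part follows from Theorem 4 and Example 1. ∎

The same results determine how large $L$ must be in order to discard a full $n$ features. If $L\ge4\sqrt d$, run Algorithm 1 with budget $\Delta/2$. With probability at least $1/2$ it falls short of $n$ by at most $\sqrt d$, and greedy steps of cost at most $\Delta/L$ close this gap within the remaining budget. On the other hand, $L=d^{1/2-\varepsilon}$ does not suffice, by Corollary 1 with $a=1/2$.

## V. Related Works

Beraha et al. [1] bound the error of CMI-based selection and propose the stopping condition studied here. Györfi, Linder and Walk [6] prove excess-risk bounds of this kind for general losses and transformations. These bounds concern a given reduction of the features, whereas our question is how large a reduction can be found.

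Cover and Van Campenhout [7] showed that every monotone ordering of feature subsets by Bayes error can occur. Their result concerns exact optimization and allows dependent features. Krause and Guestrin [8] give guarantees for forward selection when the features are independent *given the label*, which is a different assumption from ours. Sample-complexity lower bounds for conditional independence testing [9], [10] describe a separate obstacle, since our filters receive exact scores.

The closest result is due to Svitkina and Fleischer [3], who study submodular minimization with a lower bound on cardinality. They prove that polynomially many queries cannot find a fraction $\sigma$ of the required number of elements at $\rho$ times the optimal cost when $\rho/\sigma=o(\sqrt{d/\log d})$. We use their scheme of planting a set in a symmetric function. Truncated cardinality functions, on which such bounds rely, can be represented as entropies through linear codes (see [11]). The resulting label has a number of values exponential in the truncation level, and recording only whether it vanishes makes the scores exponentially small in that level. Theorem 1 recovers the exponent $1/2$ for the CMI of a balanced binary label. Its budget depends only on $L$ and $\eta$, and it gives a gap in the true error.

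When only parity tests are used, $\nu$ is a coverage function on $[d-1]$ and the search problem is Minimum $k$-Union. Polynomial hardness of approximation for that problem rests on computational conjectures [12]. Our bound is unconditional, and it relies on the terms with negative weights that coverage functions lack.

The ideas in Section IV are largely known. Sampling inversely to cost underlies Pitt's vertex cover algorithm and the Harmonic caching algorithm, and Koufogiannakis and Young [13] extend it to covering with submodular costs. Trade-offs like that of Theorem 4 can also be obtained by submodular minimization, following [14] and [3]. We include this section to show that the lower bound is tight and that a small change to backward elimination attains the threshold.

## VI. Discussion and Conclusion

We studied how far the backward algorithm of [1] can be improved in the number of features that it discards. For independent features, the answer depends on the product $nL$. Well below $d$, the greedy rule is close to optimal in the worst case among all CMI filters, even those that make $2^{d^c}$ exact queries. Well above $d$, it can be far from optimal, and randomizing its choice recovers almost all of the possible reduction.

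The lower bound applies to methods that see the distribution through information scores. It does not restrict methods that inspect samples or fit models. In our problems, $d-1$ features have alphabets of size $(2L)^{O(1)}$, but the last feature has a large alphabet, and we do not know whether all features can be made binary. We also leave open the optimal powers of $\ell$, and whether the budget must decrease as $L$ grows.

## References

[1] M. Beraha, A. M. Metelli, M. Papini, A. Tirinzoni and M. Restelli, "Feature selection via mutual information: New theoretical insights," IJCNN, 2019. arXiv:1907.07384.

[2] G. Brown, A. Pocock, M.-J. Zhao and M. Luján, "Conditional likelihood maximisation: A unifying framework for information theoretic feature selection," *JMLR*, vol. 13, 2012.

[3] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, vol. 40, 2011. arXiv:0805.1071.

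[4] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[5] A. Wigderson and A. Yehudayoff, "Population recovery and partial identification," FOCS, 2012.

[6] L. Györfi, T. Linder and H. Walk, "Lossless transformations and excess risk bounds in statistical inference," *Entropy*, vol. 25, 2023.

[7] T. M. Cover and J. M. Van Campenhout, "On the possible orderings in the measurement selection problem," *IEEE Trans. Syst., Man, Cybern.*, vol. 7, 1977.

[8] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," UAI, 2005.

[9] C. L. Canonne, I. Diakonikolas, D. M. Kane and A. Stewart, "Testing conditional independence of discrete distributions," STOC, 2018. arXiv:1711.11560.

[10] J. Seyfried, S. Sen and M. Tomamichel, "Testing (conditional) mutual information," arXiv:2506.03894, 2025.

[11] R. Iyer, "Explicit entropic constructions for coverage, facility location, and graph cuts," arXiv:2601.12724, 2026.

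[12] E. Chlamtáč, M. Dinitz and Y. Makarychev, "Minimizing the union: Tight approximations for small set bipartite vertex expansion," SODA, 2017.

[13] C. Koufogiannakis and N. E. Young, "Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost," *Algorithmica*, vol. 66, 2013. arXiv:0807.0644.

[14] A. Hayrapetyan, D. Kempe, M. Pál and Z. Svitkina, "Unbalanced graph cuts," ESA, 2005.
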